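# A Recursive Trust-Region Method with Subexponential Second-Order Complexity at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of finding an approximate second-order point of a function on $\mathbb{R}^n$ whose Hessian may oscillate on a very fine scale. We assume only an $L$-Lipschitz gradient and an initial optimality gap of at most $\Delta$. For $L/n\le\delta\le L$ and $\eta\le\epsilon/(4L)$, a randomized trust-region method finds, with probability $9/10$, a point where the gradient has norm at most $\epsilon$ and the Hessian, averaged over a ball of radius $\eta$, has no eigenvalue below $-\delta$. The expected number of exact function and gradient evaluations is
$$(1+L\Delta/\epsilon^2)\,\exp\big(O(\sqrt{nL/\delta}\,\log^6P)\big),\qquad P=n+\log\frac{\epsilon}{L\eta}+\log\Big(2+\frac{L\Delta}{\epsilon^2}\Big).$$

For a $\kappa$-Lipschitz Hessian no averaging is needed, and $\kappa$ enters the exponent only through $\log\log\kappa$. With $L,\Delta,\epsilon,\delta$ fixed and $\log\kappa$ polynomial in $n$, the cost is $\exp(n^{1/2+o(1)})$. A lower bound, for one constant ratio $L/\delta$ and $\kappa=e^{O(\sqrt n)}$, shows that the exponent $1/2$ is optimal. For a quadratic bounded below on any closed convex set, the method finds an approximate fixed point of the DC algorithm that is approximately stable in the same averaged sense.

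**Keywords:** Trust-region methods, DC algorithm, second-order points, subexponential complexity.

## 1 Introduction

Consider the problem
$$\min\ f(x),\qquad x\in\mathbb{R}^n,\tag{1}$$
where $n\ge2$, $\nabla f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$. We look for a point satisfying
$$\|\nabla f(x)\|\le\epsilon,\qquad \nabla^2f(x)\succeq-\delta I.\tag{2}$$

Our starting point is the DC (difference of convex functions) trust-region method of Le Thi, Huynh, Pham Dinh, Vaz, and Vicente [15]. It applies the DC algorithm (DCA) to a quadratic model over an arbitrary closed convex set, at one projection per inner step. Although it uses exact Hessians, its guarantee is of first order. The inner iteration is a scaled gradient method on an envelope function, so a second-order guarantee leads to (2) for that envelope. The gradient of the envelope is always Lipschitz. Its Hessian, however, contains the derivative of the projection, and convexity gives no control over how fast that derivative varies.

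Existing second-order bounds require such control. With a $\kappa$-Lipschitz Hessian, cubic regularization [16], trust-region methods [6], and perturbed gradient descent [10] reach (2) at a cost polynomial in $\kappa$. This dependence is unavoidable when the dimension is unrestricted [1]. Davis, Díaz, and Drusvyatskiy [7] cover nonsmooth problems by assuming that the Moreau envelope has a Lipschitz Hessian near its critical points. Guan and So [8] prove a hardness result for deterministic methods when only the gradient is Lipschitz. For constrained problems, see also [9] on first-order projection complexity and [11] on hardness at exponentially small tolerances. One can avoid the polynomial dependence on $\kappa$ by exhaustive search, at a cost exponential in $n$. We know of no earlier bound that is subexponential in both $n$ and $\log\kappa$.

The purpose of this paper is to prove such a bound, with the optimal power of $n$. The method tries to refute the claim that a given quadratic model lies below the function. To do so, it calls itself polynomially many times on models whose determinant is larger by a factor $e^m$. The recursion has depth about $n/m$. Whatever these calls cannot exploit can be located with about $e^m$ random samples. For fixed $L/\delta$, the two costs balance at $m\approx\sqrt n$.

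Section 2 introduces the tests and models. The method and the main results are in Section 3, and the recursive procedure is analyzed in Section 4. Section 5 gives the lower bound, and Section 6 concludes. All norms are Euclidean.

## 2 Curvature tests, models, and Gaussian measures

The Hessian of $f$ exists almost everywhere. Let $H_\eta(x)$ be its mean over the ball $B(x,\eta)$. Throughout Sections 2–4 we assume $L/n\le\delta\le L$ and $0<\eta\le\epsilon/(4L)$.

Let $P$ be as in the abstract, increased if necessary to a large absolute constant. We write $\mathrm{poly}$ for a quantity bounded by an absolute power of $P$. Set
$$K=\Big\lceil\sqrt{n\delta/L}\Big\rceil,\quad \mu=\frac{\delta}{4(K+1)},\quad m=\Big\lceil\frac nK\log\frac{2L}{\mu}\Big\rceil,\quad\Lambda=\frac{10L}{\mu}.$$
Then $\Lambda$ is of order $\sqrt{nL/\delta}$, and $3\le m=O(\Lambda\log P)$.

Let $F$ have an $L$-Lipschitz gradient. The *curvature test* at $x$ with step $\eta'$ forms the symmetrized matrix of coordinate difference quotients of $\nabla F$ with that step. It computes a unit eigenvector $u$ for the least eigenvalue and *rejects* $x$ if
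$$F(x+\eta'u)+F(x-\eta'u)-2F(x)\le-\tfrac{\delta}{2}\eta'^2.\tag{3}$$
Otherwise it *accepts* $x$.

Write $D_G(x;z)=G(x+z)-G(x)-\langle\nabla G(x),z\rangle$ and $G_i=F+\frac{(i+1)\mu}{2}\|\cdot\|^2$ for $0\le i\le K$. A margin $\beta=1/\mathrm{poly}$, common to all levels, is fixed in Section 4.

**Model problem of level $i$.** The data are a point $x$, a radius $r$, and a matrix $Q$ with $\mu I\preceq Q\preceq3LI$ and $\det Q\ge\mu^ne^{im}$. Find either an accepted point in $B(x,2r)$, or a step $z$ with
$$\|z\|\le r,\qquad D_{G_i}(x;z)\le\tfrac12\langle Qz,z\rangle-\tfrac14\beta\mu r^2.\tag{4}$$

Let $N_{y,v}$ be the Gaussian measure with mean $y$ and covariance $vI$. We use three standard facts.

**(F1)** If $A$ has positive measure, then $\psi_v(y)=\sqrt{-2\log N_{y,v}(A)}$ is $v^{-1/2}$-Lipschitz. This follows by differentiation, because conditioning a standard Gaussian on an event of probability $a$ moves its mean by at most $\sqrt{-2\log a}$.

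**(F2)** $N_{y,v}(A)N_{y,v}(A')\le\exp(-\mathrm{dist}(A,A')^2/(4v))$; see [14].

**(F3)** If $\mathbb{E}X\le-a<0$, then $\Pr(X<0)\ge a^2/\mathbb{E}\min(X,0)^2$, by Cauchy–Schwarz.

## 3 The recursive trust-region method

**Algorithm 3.1 (Recursive trust-region algorithm)**

**Step 0 (initialization):** Draw $N=\mathrm{poly}$ independent uniform points $a_j\in B(0,\eta)$ and define $F(x)=\frac1N\sum_jf(x+a_j)$. Set $r_0=\epsilon/(4L)$, $\eta_0=\eta\delta/(100n^2L)$, $\epsilon'=\beta\mu r_0/8$, and $k=0$.

**Step 1 (first-order step):** If $\|\nabla F(x_k)\|>\epsilon'$, set $x_{k+1}=x_k-\nabla F(x_k)/L$ and go to Step 3.

**Step 2 (model step):** Solve the model problem of level 0 with data $(x_k,r_0,\mu I)$. If an accepted point is found, return it. Otherwise set $x_{k+1}=x_k+z$.

**Step 3:** Increase $k$ and return to Step 1.

The main work lies in the following statement, proved in Section 4.

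**Proposition 3.1** *For every $F$ with an $L$-Lipschitz gradient, Step 2 can be carried out without error, using $\exp(O(\sqrt{nL/\delta}\log^6P))$ evaluations in expectation. All curvature tests use steps in $[\eta_0P^{-O(K)},\eta_0]$.*

**Theorem 3.1** *Let $f$ be as in (1), $L/n\le\delta\le L$, and $0<\eta\le\epsilon/(4L)$. With probability at least $9/10$, Algorithm 3.1 returns $x$ with $\|\nabla f(x)\|\le\epsilon$ and $H_\eta(x)\succeq-\delta I$. Its expected number of evaluations of $f$ and $\nabla f$ is at most*
$$(1+L\Delta/\epsilon^2)\exp\big(O(\sqrt{nL/\delta}\,\log^6P)\big).\tag{5}$$

**Proof.** Since $\|\nabla f(x_0)\|^2\le2L\Delta$, we have $F(x_0)-\inf F\le2\Delta+L\eta^2$. Step 1 decreases $F$ by at least $\epsilon'^2/(2L)$. By (4), a step computed in Step 2 decreases it by at least $\beta\mu r_0^2/8$. There are therefore $\mathrm{poly}\cdot(1+L\Delta/\epsilon^2)$ iterations, which gives (5). At the output, $\|\nabla f(x)\|\le\epsilon'+2Lr_0+L\eta\le\epsilon$.

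The ball average of $f$ has Hessian $H_\eta$, which is $2nL/\eta$-Lipschitz. For steps at most $\eta_0$, its finite-difference matrix and its second difference quotients are thus within $\delta/50$ of the values given by $H_\eta$.

The corresponding quotients of $F$ are averages of $N$ independent terms bounded by $L$. All tested points lie within $\mathrm{poly}\cdot(1+L\Delta/\epsilon^2)r_0$ of $x_0$. A net of size $e^{\mathrm{poly}}$ therefore suffices to cover the points, directions, and steps that can occur. By Hoeffding's inequality, with probability $9/10$ sampling adds an error of at most $\delta/50$, uniformly.

On this event, failure of (3) gives $\langle H_\eta(x)u,u\rangle\ge-\delta/2-\delta/25$. The choice of $u$ then gives $\lambda_{\min}(H_\eta(x))\ge-\delta/2-3\delta/25\ge-\delta$. □

**Corollary 3.1** *If, in addition, $\nabla^2f$ is $\kappa$-Lipschitz and $\delta\ge2L/n$, then a point satisfying (2) is found with probability $9/10$ at the cost (5), with $\eta=\min\{\delta/(2\kappa),\epsilon/(4L)\}$.*

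**Proof.** Apply Theorem 3.1 with tolerance $\delta/2$, and use $\|H_\eta-\nabla^2f\|\le\kappa\eta$. □

We now return to the subproblem of [15]. Let $q$ be a quadratic with Hessian $A$, let $C$ be closed and convex, and let $\rho\ge2\|A\|$ be positive. One DCA step is $T(x)=P_C(x-\nabla q(x)/\rho)$, where $P_C$ is the projection onto $C$.

**Corollary 3.2** *Let $x_0\in C$, $q(x_0)-\inf_Cq\le\Delta$, $8/n\le\alpha\le1$, and $0<\eta\le\epsilon/(16\rho)$. With probability $9/10$ one can find $x$ such that $\|x-T(x)\|\le2\epsilon/\rho$ and the mean Jacobian of $T$ over $B(x,\eta)$ has spectral radius at most $1+\alpha$. The expected number of projections is bounded by (5), with $L=4\rho$ and $L/\delta=8/\alpha$.*

**Proof.** Put $W=\rho I-A\succeq\frac\rho2I$. Take for $f$ the forward-backward envelope [17],
$$f(x)=\min_{y\in C}\ q(y)+\tfrac12\langle W(y-x),y-x\rangle .$$
The minimizer is $T(x)$, so an evaluation costs one projection. The gradient $W(x-T(x))$ is $4\rho$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

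The mean Jacobian of $T$ equals $I-W^{-1}H_\eta(x)$. It is also the product of a positive semidefinite matrix and $W/\rho$. Its eigenvalues therefore lie in $[0,1+2\delta/\rho]$ when $H_\eta(x)\succeq-\delta I$. □

## 4 Solution of the model problem

The procedure moves a point $y$ together with a proximal center $b$. Calls to the next level let $b$ perform a Brownian motion at little cost (Section 4.2). This motion gives a decrease unless $y$ can be located by sampling (Section 4.3). For a random center, we can compete with every point that can be so located (Sections 4.4 and 4.5). The tiny decrease supplied by the curvature test can then be amplified to the size of the trust region (Section 4.6).

### 4.1 Normalization and parameters

Fix a model problem of level $i$ with $r\le r_0$, and define
$$g(y)=\frac{4}{\mu r^2}D_{G_i}\big(x;\,r\sqrt\mu\,Q^{-1/2}y\big)-2\|y\|^2 .$$
Then $g(0)=0$, $\nabla g(0)=0$, and $g+\frac\theta2\|\cdot\|^2$ has a $\Lambda$-Lipschitz gradient for $0\le\theta\le4$. Any $y$ with $\|y\|\le1$ and $g(y)\le-\beta$ solves the problem. Set
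$$\gamma=\Lambda\log^3P,\quad\ell=\lceil\log_2(2n\Lambda^2)\rceil,\quad R=8\ell\sqrt\gamma,\quad\Lambda_1=200\Lambda,$$
$$\eta'=\min\{\eta_0,\beta r\},\qquad t_0=(\eta'/r)^2/\gamma .$$
We have $\gamma\ge\max\{16m,\ell\}$ and $R\le P$.

Two operations are available at any $y$. Each either finds an accepted point or returns a vector $z$ as follows.

**(O1)** The curvature test with step $\eta'$ gives $g(y+z)+g(y-z)-2g(y)\le-4\|z\|^2$, with $\gamma t_0\le\|z\|^2\le\Lambda\beta^2$. Indeed, (3) makes the second difference of $G_i$ nonpositive.

**(O2)** Given $M\succ0$ with $\operatorname{tr}M\le ne^{-m/n}$ and $0<\rho\le1$, we obtain
$$D_g(y;z)+2\|z\|^2\le2\langle M^{-1}z,z\rangle,\qquad\sqrt\beta\,\rho/\Lambda\le\|z\|\le\rho .$$

To implement (O2), put $Q'=Q^{1/2}M^{-1}Q^{1/2}$ and $r'=r\rho/\sqrt\Lambda$. The AM–GM inequality gives $\det Q'\ge e^m\det Q$. If $Q'$ has an eigenvalue at least $2L$, take a step of length $r'$ along its eigenvector, in the original coordinates. This is always the case when $i=K$. Otherwise solve the model problem of level $i+1$ at the point corresponding to $y$, with radius $r'$ and matrix $Q'+\mu I$. The lower bound on $\|z\|$ comes from the margin in (4).

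The *scales* are the powers of 4 in an interval $[\underline s,\bar s]$. We choose $\bar s,\beta,\underline s$ to be powers of 4 such that $\bar s$, $\beta/\bar s$, and $\underline s/t_0$ are sufficiently small inverse powers of $P$, up to rounding. There are at most $P^2$ scales. The exponents hidden in $\mathrm{poly}$ below do not depend on these three choices. The only exceptions concern the lower bound in (O2) and the resulting number of elementary moves in Lemma 4.1, so the choices are not circular.

We describe one *attempt*, which solves the problem with probability $1/\mathrm{poly}$. When an accepted point is found, the computation stops, and in the analysis we freeze $(y,b)$. An attempt is abandoned if the moving point $y$ leaves the unit ball. We ignore this rule until the end of Section 4.6.

### 4.2 Brownian moves

A *potential* is a function $\Psi(y,b)=g(y)+\frac\theta2\|y-b\|^2+\text{(affine function)}$, with $0\le\theta\le4$. The next lemma is inspired by the link between determinants and controlled diffusions [13].

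**Lemma 4.1** *Fix a constant $c$ and let $0<h\le1$. With $\mathrm{poly}$ uses of (O2), one can move randomly from $(y,b)$ to $(y+z,b+w)$ so that:*

1. *every potential increases by at most $4mh$ in expectation;*
2. *the largest displacement during the move has fourth moment at most $\mathrm{poly}\cdot h^2$, with an exponent independent of $c$;*
3. *$w$ equals an $N_{0,h}$ vector independent of the past, unless an accepted point is found or an event of probability at most $P^{-c}$ occurs.*

**Proof.** We first combine answers of (O2) by matrix multiplicative weights [2]. Let $a=1/(3n)$, $n'=ne^{-m/n}\ge n-m$, and $S_0=0$. For $j=1,\dots,\lceil na^{-2}\log n\rceil$, put
$$X_j=\frac{e^{aS_{j-1}}}{\operatorname{tr}e^{aS_{j-1}}},\qquad M_j=n'\Big((1-a)X_j+\frac anI\Big).$$
Obtain $z_j$ from (O2), with a radius $\rho$ chosen below. Set $w_j=M_j^{-1}z_j$, $u_j=w_j/\|w_j\|$, and $S_j=S_{j-1}+u_ju_j^\top$. Note that $\|z_j\|/n\le\|w_j\|\le3n\Lambda\|z_j\|$.

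Let $\lambda$ be the largest eigenvalue of the last $S_j$, so that $\lambda\ge a^{-2}\log n$. The Golden–Thompson inequality gives
$$a\lambda\le\log n+(e^a-1)\sum_j\langle X_ju_j,u_j\rangle .$$
Hence the weights $\lambda_j=1/(\lambda\|w_j\|^2)$ satisfy
$$S:=\sum_j\lambda_jw_jw_j^\top\preceq I,\qquad\sum_j\lambda_j\langle M_jw_j,w_j\rangle\ge(1-a)^3n'\ge n-m-1.\tag{6}$$

An *elementary move* of duration $h_1$ selects $(z_j,w_j)$ with probability $h_1\lambda_j$, and zero otherwise. It subtracts the mean of this random vector. It then adds an independent centered Gaussian to the second component, to make its covariance exactly $h_1I$.

A centered move increases a potential, in expectation, by at most the mean of $C(z,w)=D_g(y;z)+2\|z-w\|^2$. By (O2),
$$C(z_j,w_j)\le2\|w_j\|^2-2\langle M_jw_j,w_j\rangle .$$
The function $C$ has an $O(\Lambda)$-Lipschitz gradient that vanishes at zero. The selected vector has expected norm at most $\mathrm{poly}\cdot h_1/\rho$. By (6), the expected increase is thus at most
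$$2h_1(\operatorname{tr}S-n+m+1)+2h_1(n-\operatorname{tr}S)+\mathrm{poly}\cdot h_1^2/\rho^2\le(2m+3)h_1$$
for $h_1=\rho^2/\mathrm{poly}$ small enough. This choice also makes the selection probabilities sum to at most one.

Perform elementary moves for a total duration $(1-1/n)h$, recomputing the data at each new point. Finally add an $N_{0,h/n}$ vector to $b$, at expected cost at most $2h$. This proves the first claim.

Take $\rho=\sqrt h/\mathrm{poly}$, so that all jumps are at most $\sqrt h$. The conditional variances sum to $O(n^3h)$. The second claim follows from the Burkholder–Rosenthal inequality [4].

For the third claim, complete an interrupted move with Gaussian increments. The increments of $b$ then form a martingale with deterministic conditional covariances. For any Borel set $A$, the function $w\mapsto N_{w,h/n}(A)$ has third derivatives bounded by $2(n/h)^{3/2}$. Replacing the increments one at a time by Gaussians, as in Lindeberg's method, bounds the total variation distance to $N_{0,h}$ by $\mathrm{poly}\cdot\rho/\sqrt h$. Choose $\rho$ to make this at most $P^{-c}$, and take a maximal coupling. □

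### 4.3 Decrease at points that sampling cannot locate

Let $\xi$ have law $N_{0,v}$, where $v$ is uniform on $\{j2^{-\ell}:2^{\ell-1}<j\le2^\ell\}$. Define
$$\phi_s(y,p;a)=\Pr\big\{\|\nabla g(y+\sqrt s\,\xi)-p\|\le aR\sqrt s\big\}.$$

Let $\Psi$ be a potential with $\theta\le2$, and write $e=y-b$. A *run* of duration $s$ consists of $2^\ell$ moves from Lemma 4.1, each of duration $h=2^{-\ell}s$. For $0\le j<\ell$, divide these moves into dyadic intervals of length $2^j$. Let $a_j$ be the value of $e$ at the start of the current interval of that length. Following the idea of Borwein and Preiss [3], put
$$\widehat\Psi=\Psi+\frac1\ell\sum_{j=0}^{\ell-1}\|e-a_j\|^2 .$$
This is again a potential. After each move, take steepest descent steps in $y$ of length $\sqrt s/\Lambda$. Stop when $\|\nabla_y\widehat\Psi\|\le\sqrt s$ or more than $2\Lambda\gamma$ steps have been taken. Then reset the $a_j$ whose intervals have ended.

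The largest displacement in a run has fourth moment at most $\mathrm{poly}\cdot s^2$.

**Lemma 4.2** *Let $p=\nabla g(y)-\nabla_y\Psi(y,b)$ at the start of a run. Let $\mathbf 1$ indicate that the run finds an accepted point. If $\phi_s(y,p;1)<e^{-R^2}$, then*
$$\mathbb{E}\big[\Psi_{\rm end}-\gamma s\mathbf 1\big]\le\Psi(y,b)-\gamma s/4 .$$

**Proof.** Let $\Gamma\ge0$ be the total decrease of $\widehat\Psi$ due to descent steps and resets. Lemma 4.1 gives $\mathbb{E}[\Psi_{\rm end}+\Gamma]\le\Psi(y,b)+4ms$. Since $\gamma\ge16m$, it suffices to show that the event $E=\{\mathbf 1=0,\ \Gamma\le\gamma s\}$ has probability at most $1/2$. Suppose otherwise.

Let $d_I$ be the norm of the change of $e$ over a dyadic interval $I$. Let $V_j$ be the sum of $d_I^2$ over the intervals of length $2^j$. On $E$ we have $\sum_jV_j\le\ell\gamma s$, so that
$$\sum_j\sqrt{V_j}\le\ell\sqrt{\gamma s}.\tag{7}$$

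Let $(y_k,e_k)$ denote the values after the $k$th move and its descent, for $k<2^\ell$. The binary expansion of $k$ splits the first $k$ moves into dyadic intervals of decreasing lengths. Hence $\|e_k-e_0\|\le\ell\sqrt{\gamma s}$.

Each descent step gains at least $s/(2\Lambda)$, so on $E$ every descent ends with a small gradient. The formula for $\nabla_y\widehat\Psi$ then gives $\|\nabla g(y_k)-p\|\le7\ell\sqrt{\gamma s}$ for $k\ge1$. Therefore
$$A=\{y':\|\nabla g(y')-p\|\le R\sqrt s\}$$
contains $B(y_k,\sqrt s/\Lambda)$. Since $2nh\le s/\Lambda^2$, we get $N_{y_k,h}(A)\ge1/2$. In the notation of (F1), $\psi_h(y_k)\le2$.

Fix $k$. For an interval $I$ in its splitting, let $v_I$ be $h$ plus the time from the end of $I$ to the end of move $k$. Let $y_I$ be the point at the start of $I$, and let $w_I$ be the sum of the Gaussian vectors of Lemma 4.1 over $I$. The conditional mean of $N_{y_I+w_I,v_I}(A)$ is $N_{y_I,v_I+|I|h}(A)$. By Markov's inequality, except with probability $e^{-2\ell}$,
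$$\psi_{v_I+|I|h}(y_I)\le\psi_{v_I}(y_I+w_I)+2\sqrt\ell .$$

There are at most $\ell2^\ell$ pairs $(k,I)$. With positive probability, $E$ occurs, all these inequalities hold, and all increments of $b$ equal their Gaussian counterparts. The point at the end of $I$ is then at distance $d_I$ from $y_I+w_I$. Applying (F1) along the splitting gives
$$\psi_{(k+1)h}(y)\le2+2\ell\sqrt\ell+\sum_Id_I/\sqrt{v_I}.$$

Average the last sum over $2^{\ell-1}\le k<2^\ell$. An interval of length $2^j$ occurs at most once with each value $v_I\in\{h,\dots,2^jh\}$. By Cauchy–Schwarz and (7), the average is at most $4\sum_j\sqrt{V_j/s}\le4\ell\sqrt\gamma$.

Thus $\psi_{(k+1)h}(y)\le R$ for some such $k$. It follows that $\phi_s(y,p;1)\ge2^{-\ell}e^{-R^2/2}\ge e^{-R^2}$, a contradiction. □

### 4.4 A reference function and a random center

At the start of the attempt, draw $\lceil e^{2R^2}\rceil$ independent copies $\xi_j$ of $\xi$. Let $\varrho_s(y,p)$ be the smallest radius about $p$ that contains a fraction $e^{-R^2}/2$ of the vectors $\nabla g(y+\sqrt s\,\xi_j)$. It is $\Lambda$-Lipschitz in $y$ and 1-Lipschitz in $p$.

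With probability at least $1/2$, we have $\max_j\|\xi_j\|\le\mathrm{poly}$ and, for all scales $s$ and all $\|y\|,\|p\|\le1$,
$$\varrho_s>2R\sqrt s\ \Rightarrow\ \phi_s(y,p;1)<e^{-R^2},\qquad\varrho_s\le3R\sqrt s\ \Rightarrow\ \phi_s(y,p;4)\ge\tfrac14e^{-R^2}.\tag{8}$$
To see this, apply Chernoff's bound on a net of mesh $\sqrt s/\Lambda$. The nets have $e^{\mathrm{poly}}$ points, and each failure probability is $\exp(-\Omega(e^{R^2}))$. From now on we fix such a sample.

Define the computable function
$$\sigma(y,p)=\max_s\big(\varrho_s(y,p)-2R\sqrt s\big),$$
where $s$ ranges over the scales and 0. In particular $\sigma\ge\varrho_0=\|\nabla g(y)-p\|$.

We say that a scale $s$ *fails* at $(y,p)$ if $\varrho_s>2R\sqrt s$. Since $|\varrho_s-\varrho_0|\le\mathrm{poly}\cdot\sqrt s$, there is $2\le\Theta=\mathrm{poly}$ such that, for every scale $s<\bar s$,
$$\text{no scale larger than }s\text{ fails}\quad\Rightarrow\quad\Lambda_1\sigma(y,p)^2\le\Theta s.\tag{9}$$

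Let
$$J(y,b)=g(y)+\tfrac12\|y-b\|^2,\qquad\widetilde J(y,p,b)=J(y,b)+\Lambda_1\big(\|p+y-b\|^2+\sigma(y,p)^2\big),$$
$$V(b)=\min\Big\{J(0,b),\ \min_{y,p:\ g(y)\ge-\beta}\widetilde J(y,p,b)\Big\}.$$
The function $V$ is used only in the analysis. It satisfies $-\beta\le V(b)\le\frac12\|b\|^2$, and $V-2\Lambda_1\|\cdot\|^2$ is concave.

Let $\mathcal P_\tau$ denote convolution with $N_{0,\tau}$, and put $h_0=\underline s/n$. We call $b$ *stable* if
$$\mathcal P_\tau V(b)\ge V(b)-\tau\quad\text{for every positive multiple }\tau\text{ of }h_0.\tag{10}$$
The attempt draws $b_0$ from $N_{0,u}$, where $u$ is a uniformly chosen multiple of $h_0$ in $[0,2\beta)$.

**Lemma 4.3** *With probability $1/\mathrm{poly}$, $b_0$ is stable and $\|b_0\|^2\le\mathrm{poly}\cdot\beta$.*

**Proof.** We adapt the argument behind Hopf's maximal ergodic lemma [12]. Starting from $V$, iteration of $U\mapsto\min\{V,\mathcal P_{h_0}U+h_0\}$ decreases to a fixed point $U$ with $-\beta\le U\le V$.

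Every point where $U=V$ is stable. At such a point, $\mathcal P_{h_0}U-U\le\mathcal P_{h_0}V-V\le2\Lambda_1nh_0$. Everywhere else, $\mathcal P_{h_0}U-U=-h_0$.

Let $a=\Pr\{U(b_0)=V(b_0)\}$. Summing along the Gaussian walk from 0 gives
$$-\beta\le\mathcal P_{2\beta}U(0)-U(0)\le2\beta\big(2\Lambda_1na-(1-a)\big).$$
Thus $a\ge1/(4\Lambda_1n+2)$. By Markov's inequality, imposing the bound on $\|b_0\|$ removes at most half of this probability. □

### 4.5 Computing a starting point

**Lemma 4.4** *Let $b_0$ be as in Lemma 4.3. With $\exp(O(R^2\log P))$ evaluations and probability at least $1/2$, one either solves the model problem or finds $\hat y$ with $\|\hat y\|^2\le\mathrm{poly}\cdot\beta$ and*
$$J(\hat y,b_0)\le V(b_0)-\gamma t_0.\tag{11}$$

**Proof.** A *guess at scale $s$* replaces a point $x$ by $b_0-\nabla g(x+\sqrt s\,\xi)$, using a fresh $\xi$. Let $d$ be a sufficiently large integer of order $\log P$, and set $x_{\bar s}=0$.

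For $s=\bar s,\bar s/4,\dots,4^d\underline s$, generate $\lceil e^{147dR^2}\rceil$ independent chains from $x_s$. Each chain makes $d$ guesses, at scales $s,s/4,\dots$. Discard points outside the unit ball. If a remaining point has $g\le-\beta$, the problem is solved. Otherwise let $x_{s/4}$ be a remaining point that minimizes $\widetilde J(x,b_0-x,b_0)$.

We claim that some generated point, counting 0, satisfies
$$J(x,b_0)\le V(b_0)+\mathrm{poly}\cdot\underline s.\tag{12}$$
This is clear if $V(b_0)=J(0,b_0)$. Otherwise let $(y^*,p^*)$ attain $V(b_0)$. Both vectors have squared norm at most $\mathrm{poly}\cdot\beta$. Put $\zeta=p^*+y^*-b_0$ and $d_*=\|\zeta\|+\sigma(y^*,p^*)$. Then $\|\nabla_yJ(y^*,b_0)\|\le d_*$.

Suppose that $\|x-y^*\|\le10R\sqrt s$. There are two cases.

If $d_*>R\sqrt s$, then $J(x,b_0)\le J(y^*,b_0)+60\Lambda d_*^2\le V(b_0)$, and (12) holds.

If $d_*\le R\sqrt s$, apply (8) to the set $A=\{\|\nabla g-p^*\|\le4R\sqrt s\}$. One of the variances $v\ge s/2$ of $\sqrt s\,\xi$ has $\psi_v(y^*)\le2R$. By (F1), $\psi_v(x)\le17R$. So $x+\sqrt s\,\xi\in A$ with probability at least $e^{-146R^2}$. In that event the guess lands within $5R\sqrt s=10R\sqrt{s/4}$ of $y^*$.

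We now show by induction that $\|x_s-y^*\|\le10R\sqrt s$ until (12) has been achieved. This holds for $s=\bar s$. Given it for $s$, put $s'=4^{-d}s$. Except with probability $\exp(-e^{R^2})$, some chain makes only successful guesses for as long as the second case applies. Either (12) results, or $d_*\le R\sqrt{s'}$ and the chain ends within $10R\sqrt{s'}$ of $y^*$.

In the latter case, the Lipschitz bounds on $\nabla_yJ$ and $\sigma$ give
$$\widetilde J(x,b_0-x,b_0)\le V(b_0)+\mathrm{poly}\cdot s'\tag{13}$$
at the end of that chain, and hence at $x=x_{s/4}$.

The two quadratics $\widetilde J(x,b_0-x,\cdot)$ and $\widetilde J(y^*,p^*,\cdot)$ lie above $V$. Their gradients at $b_0$ differ by $w=y^*-x+2\Lambda_1\zeta$. Averaging their minimum and using (10) yields
$$-s'\le\mathrm{poly}\cdot s'-\|w\|\sqrt{s'/(2\pi)}.$$
Therefore $\|x-y^*\|\le\mathrm{poly}\cdot2^{-d}\sqrt s\le5R\sqrt s$. This completes the induction, and (13) in the last round gives (12).

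Finally, apply (O1) at the generated point with the least value of $J(\cdot,b_0)$. Its squared norm is at most $\mathrm{poly}\cdot\beta$, since $J\le J(0,b_0)$ and $g>-\beta$ there. Unless the point is accepted, one of the steps $\pm z$ lowers $J$ by at least $\frac32\gamma t_0$. The choice of $\underline s$ gives (11). □

### 4.6 Amplifying the decrease

Put $\hat e=\hat y-b_0$ and $\nu=1/(32\Lambda_1)$. Recalling that $e=y-b$, define
$$\Psi(y,b)=J(y,b)-J(\hat y,b_0)+\langle\hat e,b-b_0\rangle+\nu\|e-\hat e\|^2,\qquad p=-e-2\nu(e-\hat e).$$
Then $\nabla_y\Psi=\nabla g(y)-p$ and $\nabla_b\Psi=-(1+2\nu)(e-\hat e)$. A *state* is a triple $(y,b,\tau)$, where $\tau$ is the total duration of the runs leading to it. Let $Z=\Psi+\gamma\tau/8$.

**Algorithm 4.1 (Amplification)**

Start at $(\hat y,b_0,0)$, where $Z=0$. While $\tau<\bar s$, perform the following *stage*.

Set $t=\tau+t_0$ and make up to $\mathrm{poly}$ independent *trials* from the current state. A trial repeats these steps until $\tau$ has grown by at least $t$:

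1. If $g(y)\le-\beta$, return $y$.
2. Find the largest scale $s$ that fails at $(y,p)$. Discard the trial if there is none, if $s<t/\Theta$, or if $Z>\gamma t/16$.
3. Perform a run of duration $s$ for $\Psi$.

A completed trial is *successful* if it ends with $Z\le0$. Move to the end of the first successful trial, or abandon the attempt if there is none.

When the stages end, return $y$.

Each stage at least doubles $\tau+t_0$, and each trial has at most $\Theta+1$ runs. There are thus $\mathrm{poly}$ runs in all, and always $\tau<4\bar s$.

**Lemma 4.5** *Given the conclusions of Lemmas 4.3 and 4.4, Algorithm 4.1 solves the model problem with probability at least $1/2$.*

**Proof.** Let $\omega=\log^{5/2}P$. Call a state *typical* if $\|b-b_0\|\le\mathrm{poly}\cdot\sqrt\tau$ and there is $b'$ with
$$\|b'-b\|^2\le50\omega\tau,\qquad V(b')\ge V(b_0)-\langle\hat e,b'-b_0\rangle-4\tau.\tag{14}$$

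*(a) With probability $9/10$, all states of all trials are typical.*

The initial state is typical. Choose $c$ in Lemma 4.1 so large that, with probability $0.99$, no coupling fails. With probability $0.99$, the Gaussian increment of every run has norm at most $P\sqrt s$. Cauchy–Schwarz within stages and a geometric sum over stages then give $\|b-b_0\|\le\mathrm{poly}\cdot\sqrt\tau$.

Consider the $\mathrm{poly}$ many times $T=js/n$, where $s$ is a scale and $1\le j\le4n$. Let
$$A_T=\{b':V(b')\ge V(b_0)-\langle\hat e,b'-b_0\rangle-2T\}.$$
For $w\sim N_{0,T}$, the variable
$$X=\tfrac12\big(V(b_0+w)+V(b_0-w)\big)-V(b_0)+2T$$
has mean at least $T$, by (10), and is at most $2\Lambda_1\|w\|^2+2T$. If $X>0$, one of $b_0\pm w$ lies in $A_T$. So (F3) gives $N_{b_0,T}(A_T)\ge1/\mathrm{poly}$. By (F2), the set $A'_T$ of points farther than $3\sqrt{\omega T}$ from $A_T$ has measure at most $e^{-\omega}$.

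Put $Y=N_{b,T-\tau}(A'_T)$ for $\tau<T$, and $Y=0$ afterwards. Computed with the Gaussian increments, $Y$ is a nonnegative supermartingale along each trial. By the maximal inequality, with probability $0.99$ no trial multiplies any of these variables by more than $\mathrm{poly}$.

Suppose that a stage starts with $\tau\le T/\mathrm{poly}$, for a large enough polynomial. Then $\|b-b_0\|\le\sqrt T$ and $N_{b,T-\tau}\le2N_{b,T}$, so $Y\le e^{-\omega/2}$ by (F1). Only $O(\log P)$ further stages start before time $T$. Hence, throughout,
$$Y\le\exp\big(-\omega/2+O(\log^2P)\big)\le1/2 .$$

Given a state with $\tau>0$, choose $T$ with $0<T-\tau\le\tau/n$. Since $Y\le1/2$, some point within $2\sqrt\tau$ of $b$ lies outside $A'_T$. This proves (14).

*(b) A typical state with $g(y)>-\beta$ and $Z\le\gamma t/16$ has a suitable failing scale.*

Let $u=b'-b$. We have $J(y,b')=J(y,b)-\langle e,u\rangle+\frac12\|u\|^2$ and $p+y-b'=-2\nu(e-\hat e)-u$. Combine $V(b')\le\widetilde J(y,p,b')$ with (11) and (14), and use $|\langle e-\hat e,u\rangle|\le\frac\nu4\|e-\hat e\|^2+\|u\|^2/\nu$. This gives
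$$\Lambda_1\sigma(y,p)^2\ge\gamma t_0-\Psi+\tfrac\nu2\|e-\hat e\|^2-4\tau-35\Lambda_1\|u\|^2 .$$
Since $\gamma=\Lambda\log^3P$, the last two terms cost at most $\gamma\tau/32$. Also $-\Psi\ge\gamma\tau/8-\gamma t/16$ and $t\le\tau+t_0$. Therefore
$$\Lambda_1\sigma(y,p)^2\ge t+\tfrac\nu2\|e-\hat e\|^2.\tag{15}$$

By (9) and $\Theta\underline s<t_0$, some scale fails. The largest one satisfies $s\ge t/\Theta$. This follows from (9) if $s<\bar s$, and from $t<2\bar s$ otherwise. So the trial is not discarded at this state.

The bounds on $\Psi$, $g$, and $b$ give $\|y\|^2+\|p\|^2\le\mathrm{poly}\cdot\bar s\le1$. Consequently (8) and Lemma 4.2 apply. The same bound, together with (9), gives $\sigma^2\le\mathrm{poly}\cdot s$ whether or not $s=\bar s$. By (15) and $\|\nabla_y\Psi\|\le\sigma$, we obtain $\|\nabla\Psi\|^2\le\mathrm{poly}\cdot s$.

Let $X'$ be the change of $Z$ in the run, minus $\gamma s\mathbf 1$. Lemma 4.2 and the moment bound for displacements now give
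$$\mathbb{E}X'\le-\gamma s/8,\qquad\mathbb{E}X'^2\le\mathrm{poly}\cdot s^2.\tag{16}$$

*(c) Each trial is favorable with probability $1/\mathrm{poly}$.*

Call a trial *favorable* if it is successful, finds an accepted point, reaches a state with $g\le-\beta$, or reaches an atypical state. Follow the trial until it becomes favorable, ends, or selects a scale $s\ge t$.

If any run is made before then, (16) shows that the sum of the variables $X'$ has mean at most $-\gamma t/(8\Theta)$. Its second moment is at most $\mathrm{poly}\cdot t^2$. By (F3), the sum is negative with probability $1/\mathrm{poly}$.

In that event, and also if no run was made, either the trial is favorable or it has $Z\le0$ and has selected $s\ge t$. In the latter case, (16) and (F3) show that the next run makes it favorable with probability $1/\mathrm{poly}$.

*(d) Conclusion.*

With enough trials per stage, the probability that some stage has no favorable trial is at most $1/10$. Outside this event and the exceptional event of (a), the algorithm finds an accepted point, finds $g(y)\le-\beta$, or reaches a typical state with $Z\le0$ and $\tau\ge\bar s$. In the last case,
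$$g(y)\le J(\hat y,b_0)+\|\hat e\|\|b-b_0\|-\frac{\gamma\tau}8\le\mathrm{poly}\cdot\big(\beta+\sqrt{\beta\tau}\big)-\frac{\gamma\tau}8\le-\beta,$$
by the choice of $\beta/\bar s$.

Finally, the sum of the largest displacements of all runs has expectation at most $\mathrm{poly}\cdot\sqrt{\bar s}$. By the choice of $\bar s$, the point $y$ stays in the unit ball with probability $9/10$. □

**Proof of Proposition 3.1.** By Section 4.4 and Lemmas 4.4 and 4.5, an attempt succeeds with probability $1/\mathrm{poly}$. Success can be checked, so we repeat attempts until it occurs. An attempt makes $\mathrm{poly}$ calls to the next level and $\exp(O(R^2\log P))$ other evaluations.

The worst expected cost $C_i$ at level $i$ therefore satisfies
$$C_i\le\mathrm{poly}\cdot\big(C_{i+1}+\exp(O(R^2\log P))\big),\qquad C_{K+1}=0 .$$
Thus $C_0\le\exp(O((K+R^2)\log P))$, where $K+R^2=O(\sqrt{nL/\delta}\log^5P)$.

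Every recursive call has radius at least $r\sqrt{\underline s}/\mathrm{poly}\ge\eta'/\mathrm{poly}$. The test step therefore shrinks by at most a factor $\mathrm{poly}$ per level. □

## 5 A matching lower bound

The following complement shows that the square root cannot be improved. It hides a counter with $K$ digits in $O(K^2)$ variables. The information argument is the chain argument of Carmon, Duchi, Hinder, and Sidford [5]. Notation in this section is independent of Sections 2–4.

**Theorem 5.1** *There are absolute constants $L,\delta>0$ with the following property. For large $n$, consider smooth functions on $\mathbb{R}^n$ with $|f|\le1/2$, an $L$-Lipschitz gradient, and an $e^{O(\sqrt n)}$-Lipschitz Hessian. Any randomized algorithm that finds, with probability $1/2$ on each such function, a point with $\nabla^2f\succeq-\delta I$ needs $2^{\Omega(\sqrt n)}$ queries. This holds even if a query returns all derivatives.*

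**Proof.** Let $m=60K$. Use $2K$ blocks of $m$ variables, indexed by $(k,j)\in\{1,\dots,K\}\times\{1,2\}$, and leave any other variables unused.

A word $u\in\{1,2\}^k$ ending in $j$ uses the block $(k,j)$, written $x^u$. It has an independent uniform shift $b_u\in[0,1]^m$. For a large constant $M$, put $E_k=M^{-2k}$ and
$$\rho_u(x)=\frac1m\sum_{i=1}^mw\big(\sqrt m\,M^kx^u_i-b_{u,i}\big),\qquad w(t)=\sqrt{\sin^2\pi t+a^2},\quad a=\tfrac1{400}.$$
Since $w''=\pi^2(a^2(1+a^2)w^{-3}-w)$, we have $w''\le-1/2$ wherever $w\ge0.1$.

Take smooth nonincreasing functions $\chi,\varsigma$ with values in $[0,1]$. We require $\chi=1$ below $0.2$, $\chi=0$ above $0.3$, $\varsigma=0$ above $0.4$, and $\varsigma'\le-1$ on $[0.2,0.3]$. Write
$$\chi_u=\chi(\rho_u),\quad q_{v1}=1-\chi_{v1},\quad q_{v2}=\chi_{v1}(1-\chi_{v2}),\quad Q_v=\chi_{v1}\chi_{v2}.$$
For words of length $K$, set $f_u=0$ and $Q_u=1$. For $v$ of length $k-1$ and a small constant $c>0$, set
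$$f_v=\sum_{u\in\{v1,v2\}}\Big[-E_k\varsigma(\rho_u)+q_u\big(f_u-cE_kQ_u(2-\rho_u)\big)\Big].$$
Let $f=f_\emptyset$.

*Regularity.* Since $q_{v1}+q_{v2}\le1$, induction gives $|f_v|\le4E_k$. Consider a direction whose part in the blocks of level $k$ has norm $d_k$. The first two derivatives of $\rho_u$ in this direction are $O(M^kd_k)$ and $O(M^{2k}d_k^2)$. The recursion gives $|Df_v|=O(\sum_{j\ge k}M^{-j}d_j)$ and
$$|D^2f_v|\le\max_{u\in\{v1,v2\}}|D^2f_u|+O\Big(d_k^2+d_{k+1}^2+\sum_{j>k}M^{k-j}d_kd_j\Big).$$
Hence $\|\nabla^2f\|=O(1)$. The same recursion bounds the third derivatives by $e^{O(K)}$.

*Negative curvature.* Suppose that $Q_\emptyset(x)=0$, and walk down from the empty word. At a word $v$, stop if a child $u$ has $\rho_u\in[0.2,0.3]$. Otherwise stop with $u=v$ if $Q_v=1$, and move to the child with $q=1$ if not.

Let $k$ be the length of the resulting word $u$. All other words that use its block carry weight zero. As a function of that block, $f$ therefore has the form $\varphi(\rho_u)$.

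In the first stopping case, $\varsigma$ contributes at least $E_k$ to $\varphi'$. Differentiating the weights $q$ contributes $O(E_{k+1}+cE_k)$, and the other contributions are nonnegative. Thus $\varphi'\ge E_k/2$ for small $c$ and large $M$. In the second case, $\rho_u>0.3$ and $\varphi'\ge cE_k$.

In both cases $\rho_u\ge0.2$, so two coordinates have $w\ge0.1$. Take a unit direction in their span orthogonal to $\nabla\rho_u$. The curvature of $f$ along it is at most $-c/2$. We set $\delta=c/4$.

*Information.* List the $T=2^{K+1}-2$ nonempty words as $u_1,\dots,u_T$, recursively placing each word after its two subtrees. Say that $x$ *hits* $u$ if $\rho_u(x)\le0.4$. By Hoeffding's inequality, a fixed point does so with probability at most $e^{-m/10}$.

For $j\ge2$, the term containing $2-\rho_{u_j}$ carries the factor $\chi_{u_{j-1}}$. So if $x$ hits none of $u_i,\dots,u_T$, then $f$ near $x$ depends only on the first $i$ shifts.

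Fix the algorithm's random seed, and count its output as a query. By induction, its $i$th query is determined by the first $i-1$ shifts and hits none of $u_i,\dots,u_T$. The total probability of an exception among the first $T$ queries is at most $T^2e^{-m/10}<1/10$. Otherwise none of these queries hits $u_T$, which is the word 2, so all have $Q_\emptyset=0$. Take $K=\lfloor\sqrt{n/120}\rfloor$. □

## 6 Conclusions

Fix $L,\delta$ as in Theorem 5.1 and let $\epsilon=\Delta=1$. Suppose that $\log\kappa$ lies between a sufficiently large multiple of $\sqrt n$ and a polynomial in $n$. Corollary 3.1 and Theorem 5.1 then show that the randomized evaluation complexity of (2) is $\exp(n^{1/2+o(1)})$. The upper bound also applies, in averaged form, to the DCA for a quadratic bounded below on any closed convex set.

The method is a complexity result and is not meant for computation. We have not optimized the logarithmic factors, and we do not know whether the factor $\sqrt{L/\delta}$ in the exponent is necessary.
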